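\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{asum}{Assumption}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathrm E}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
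\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE Predictive inference for monotone discrete-valued\\[2mm] time series of unknown memory}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.8cm}
\begin{center}\textbf{Abstract}\end{center}

Confidence intervals for the probability that the next value of a discrete-valued time series lies in a given set are available for Markov chains of known order. We study this probability, given the whole observed past, when the memory is unknown and possibly infinite. The process is assumed to be stationary and contractive, with lag coefficients $O(j^{-\kappa})$ for some $\kappa>1$, and to satisfy positivity, log-Lipschitz and tail conditions. If its transition kernel is also stochastically monotone, as in Poisson INAR and INGARCH models, we construct intervals that are asymptotically valid for all sets simultaneously and use none of the constants in these conditions. With probability tending to one, their half-length is at most $n^{-1/3}$ if the process has finite order, and is polynomially small if its autocovariances decay exponentially. For sets that separate the values $0$ and $1$, we show that the exponent $1/3$ cannot be improved and that the critical exponent is $\kappa/(2\kappa+1)$ if $\kappa$ is known. Without monotonicity, no valid interval for such a set has polynomially small length at all chains of finite order.

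\section{Introduction}

Most models for count and ordinal time series specify the law of the next observation given the past; see Wei\ss{} (2018). Some of them are Markov chains, such as the INAR($p$) models of Du and Li (1991). Others have infinite memory, such as the INGARCH models of Ferland et al.\ (2006). In applications the length of the memory is unknown, and it is usually judged from a plot of the autocorrelations.

Because prediction sets for discrete data cannot in general attain a prescribed coverage, Faymonville et al.\ (2025) proposed to fix a set $S$ and to report a confidence interval for the predictive probability
\begin{equation}\label{eq:target}
P_{S,n}=P(X_{n+1}\in S\mid X_1,\ldots,X_n).
\end{equation}
They formulate this problem for stationary processes in general. For first-order Markov chains and a given last observation they obtain asymptotic and bootstrap intervals of length of order $n^{-1/2}$, and they indicate the extension to a known higher order. If the memory is longer than assumed, however, the quantity being estimated is no longer \eqref{eq:target}. An interval for \eqref{eq:target} needs an upper confidence bound on the joint effect of all omitted lags. The following informal example shows the difficulty and suggests a way out.

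\begin{Example}
Let $X_t$ be binary with $P(X_t=1\mid X_{t-1},X_{t-2},\ldots)=\frac12+\eps f(X_{t-1},\ldots,X_{t-K})$, where $f$ takes the values $\pm1$ about equally often. If the effect of lag $j$ is at most $j^{-\kappa}$, then $\eps$ can be of order $K^{-\kappa}$. Suppose that $f$ is a table of random signs and that $K$ is a large multiple of $\log n$. No pattern of length $K$ occurs twice in the sample, so the data look like fair coin tosses. Yet the predictive probability differs from $\frac12$ by about $(\log n)^{-\kappa}$. Suppose instead that $f$ is nondecreasing. The effects of different lags can then no longer cancel, and the first $K$ autocovariances add up to at least a multiple of $\eps$. This sum can be estimated with an error of order $\sqrt{K/n}$. Solving $K^{-\kappa}=\sqrt{K/n}$ suggests that the largest undetectable effect is about $n^{-\kappa/(2\kappa+1)}$.
\end{Example}

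We prove that this is the correct exponent for contractive processes with polynomially fading memory and a stochastically monotone kernel, under the regularity conditions of Assumption~\ref{as1}. The counts may be unbounded, and no parametric or additive form is imposed. Letting $\kappa$ decrease to $1$ gives the following answer for unknown $\kappa$. If $S$ separates $0$ and $1$, there is an interval that is asymptotically valid for all these processes, and has length $O_P(n^{-\beta})$ at all those of finite order, if and only if $\beta\le1/3$. If monotonicity is dropped, there is no such interval for any $\beta>0$. The negative statements already hold for the pointwise notion of asymptotic validity used by Faymonville et al.\ (2025).

Earlier work on unknown memory is mainly concerned with estimation. Morvai et al.\ (1997) estimate the predictive distribution consistently in probability for every stationary ergodic process, without error bounds. Order estimation and the resulting Markov approximations are studied by Morvai and Weiss (2005) and Talata (2013), and optimal prediction risks for chains of given order by Han et al.\ (2021). Nakul et al.\ (2026) estimate unconditional functionals of the next observation. Alquier and Doukhan (2026) obtain data-driven confidence bounds for expectations under contractive chains with infinite memory. Beutner et al.\ (2021) justify intervals for parameters that depend on the observed past in parametric models. We are not aware of earlier intervals for \eqref{eq:target} that have polynomially small length and remain valid over a non-parametric class with polynomially fading memory.

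Several ideas that we use are known from other settings. Confidence intervals usually cannot adapt to unknown regularity (Low, 1997), while shape constraints can make adaptation possible (Cai et al., 2013). Covariances control the dependence of associated variables (Newman, 1980). Rubinfeld and Servedio (2009) test a monotone distribution on the discrete cube for uniformity by means of the coordinate sum. We use the coupling of Wu (2005). Our lower bound adapts the random monotone functions of Talagrand (1996) and Blum et al.\ (1998) to a process whose outputs are fed back as inputs. The main new steps are Propositions~\ref{prop:far} and~\ref{prop:mid}. They bound the effect of the omitted lags \emph{given} the recent observations, although this conditioning may destroy positive dependence.

Section~\ref{sec:main} states the assumptions, the construction and the lower bounds. Section~\ref{sec:models} verifies the assumptions for standard models, Section~\ref{sec:prac} discusses the use and the limits of the results, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

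\section{Prediction under Unknown Memory}\label{sec:main}

\subsection{Predictive Probabilities}
The state space $\cX$ is $\N_0$ or a finite set $\{0,1,\ldots,s_{\max}\}$ with $s_{\max}\ge1$. Fix $\kappa>1$. A \emph{past} is a sequence $x=(x_1,x_2,\ldots)$ in $\cX$ with $\sum_jj^{-\kappa}x_j<\infty$, where $x_j$ is the value at lag $j$. The past consisting of zeros is denoted by $0$. We write
\[
\bX_t=(X_{t-1},X_{t-2},\ldots),\qquad W_{t,p}=(X_{t-1},\ldots,X_{t-p}).
\]
The process is specified by a kernel $Q(s|x)=P(X_t=s\mid\bX_t=x)$, with tail probabilities $q_s(x)=Q([s,\infty)|x)$. It has \emph{finite order} if $Q$ depends on finitely many lags only.

\begin{asum}[Fading memory]\label{as1}
There are constants $a<1$, $B\ge2$ and coefficients $0\le a_j\le Bj^{-\kappa}$ with $\sum_ja_j\le a$ such that, with $d(x,y)=\sum_ja_j|x_j-y_j|$ and for all pasts $x,y$:
\begin{enumerate}
\item[(i)] $\sum_{s\ge1}|q_s(x)-q_s(y)|\le d(x,y)$;
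\item[(ii)] $Q(s|0)\ge e^{-B(1+s)^2}$ and $|\log Q(s|x)-\log Q(s|y)|\le B(1+s)\,d(x,y)$ for all $s\in\cX$;
\item[(iii)] $Q(\{s:s>u+d(x,0)\}\,|\,x)\le Be^{-u/B}$ for all $u\ge0$.
\end{enumerate}
\end{asum}

\begin{asum}[Stochastic monotonicity]\label{as2}
Each $q_s(x)$ is nondecreasing in $x$, for the coordinatewise order.
\end{asum}

Let $G(\cdot|x)$ be the quantile function of $Q(\cdot|x)$, and let $(U_t,t\in\Z)$ be independent and uniform on $(0,1)$. Condition (i) says that $\E|G(U_0|x)-G(U_0|y)|\le d(x,y)$. Under this contraction condition the recursion
\begin{equation}\label{eq:rec}
X_t=G(U_t|\bX_t),\qquad t\in\Z,
\end{equation}
has a unique stationary solution that has finite mean and is adapted to $\cF_t=\sigma(U_i,i\le t)$; see Doukhan and Wintenberger (2008). The observations $X_1,\ldots,X_n$ come from this solution.

Let $\cC(\kappa,a,B)$ be the class of processes satisfying Assumption~\ref{as1}, and let $\cM(\kappa,a,B)$ be the subclass that also satisfies Assumption~\ref{as2}. Their unions over $a$ and $B$ are $\cC_\kappa$ and $\cM_\kappa$, and $\cM=\bigcup_{\kappa>1}\cM_\kappa$. A sequence of closed intervals $\cI_n=\cI_n(X_1,\ldots,X_n)$ is \emph{asymptotically valid at level $1-\delta$} on a class if $\liminf_nP(P_{S,n}\in\cI_n)\ge1-\delta$ for every process in the class. Both $P_{S,n}$ and $\cI_n$ are functions of the sample in this statement. Finally, put
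\[
\beta_\kappa=\frac{\kappa}{2\kappa+1}\in\Big(\frac13,\frac12\Big).
\]

\subsection{Confidence Intervals}
The construction uses the sequences
\[
\ell=\log n,\quad k=\lceil\log\ell\rceil,\quad p_0=\lceil\ell/k\rceil,\quad p_1=\lceil4k\ell\rceil,\quad s_0=\lceil\ell^2\rceil,\quad M=\lceil\exp(k^{3/2})\rceil .
\]
Note that $M$ exceeds every fixed power of $\ell$ for large $n$, while $\log M=\ell^{o(1)}$. Let $\cA=\{s\in\cX:s\le k^2\}$, and let $\cE_t$ be the event that $X_{t-1},\ldots,X_{t-3M}$ all lie in $\cA$. With sums running over $3M<t\le n$ and with $0/0=0$, the relative frequencies of order $p$ are
\[
N_p(w)=\sum_t\one\{W_{t,p}=w,\ \cE_t\},\qquad
\widehat Q_p(S|w)=\frac1{N_p(w)}\sum_t\one\{X_t\in S,\ W_{t,p}=w,\ \cE_t\}.
\]

Two diagnostics decide how far these frequencies can be trusted. The first concerns remote lags. Let $\gamma(j)=\Cov(X_0,X_j)$, and let $\cK$ be the set of powers of two in $[p_0/4,n/6]$. For $K\in\cK$ consider a weighted sum of autocovariances and its estimator,
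\[
\Gamma_K=\sum_j\Big(1-\frac{|j-2K|}K\Big)_+\gamma(j),\qquad
\widehat\Gamma_K=\frac1{K(n-3K+1)}\sum_{t=0}^{n-3K}T_{t,K}\,T_{t+2K,K},
\]
where $T_{t,K}=\sum_{i=1}^K(X_{t+i}-\overline X)$ and $\overline X$ is the sample mean. The second diagnostic concerns lags of roughly logarithmic size. It measures whether a stretch of $p_0$ consecutive observations adds information to the last $k$ observations. For $1\le s\le s_0$, $0\le j\le2p_1$, $z\in\cA^k$ and $v\in\cA^{p_0}$ let
\[
D(s,j,z,v)=\sum_t\Big(\one\{X_t\ge s\}-\widehat Q_k([s,\infty)|z)\Big)\,\one\{W_{t,k}=z,\ W_{t-j,p_0}=v,\ \cE_t\}.
\]

\begin{Algorithm}[Confidence intervals under unknown memory]\label{alg}
Fix $\beta>0$.
\begin{itemize}
\item[Step 1:] Start a list of pairs (order, radius) with the pair $(k,1/\log k)$.
\item[Step 2:] If $\widehat\Gamma_K\le e^{-K/k}+M\sqrt{K/n}$ for all $K\in\cK$, add the pairs $(p,\rho_p)$, $p_0\le p\le p_1$, where
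\[
\rho_p=n^{-\beta}+e^{\ell/k}\Big(\sum_{K\in\cK,\ p/4\le K\le p_1}|\widehat\Gamma_K|+\frac{\sqrt n}{N_p(W_{n+1,p})}\Big)\in(0,\infty].
\]
\item[Step 3:] If the condition of Step 2 holds and $\max|D(s,j,z,v)|\le M^2\sqrt n$, add the pair $(k,n^{-\beta})$.
\item[Step 4:] Let $(\widehat p,R_n)$ be a pair on the list with the smallest radius, and put $\widehat P_{S,n}=\widehat Q_{\widehat p}(S|W_{n+1,\widehat p})$. Report the interval $[\widehat P_{S,n}-R_n,\ \widehat P_{S,n}+R_n]\cap[0,1]$.
\end{itemize}
\end{Algorithm}

\begin{Theorem}[Validity and length]\label{th:upper}
Let $\kappa>1$, $a<1$, $B\ge2$ and $0<\beta<\beta_\kappa$. Then Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] The radius satisfies $R_n\le1/\log k\to0$, and
\[
\lim_{n\to\infty}\ \inf_{\cM(\kappa,a,B)}P\Big(\sup_{S\subset\cX}|\widehat P_{S,n}-P_{S,n}|\le R_n\Big)=1 .
\]
\item[(ii)] For every process of finite order in $\cM_\kappa$, $P(R_n\le n^{-\beta})\to1$.
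\item[(iii)] For every process in $\cM_\kappa$ whose autocovariances decay exponentially, there is $c>0$ such that $P(R_n\le n^{-c})\to1$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The choice $\beta=1/3$ is admissible for every $\kappa>1$, and with it the algorithm uses none of the constants $\kappa$, $a$, $B$. Since the coverage is simultaneous, $S$ may be chosen after seeing the data.
\end{Remark}

\subsection{Optimality of the Length}
The lower bounds are obtained by perturbing a kernel $h$ of finite order that satisfies
\begin{equation}\label{eq:R}
\sup_x\frac{h(0|x)}{h(1|x)}<\infty,\qquad\sup_{s,x}h(s|x)<1 .
\end{equation}

\begin{Theorem}[Lower bounds]\label{th:lower}
Let $\kappa>1$ and let $S$ contain exactly one of the values $0$ and $1$. Consider either of the two cases
\begin{align*}
\text{\rm(a)}\quad&\cP(a,B)=\cM(\kappa,a,B),&r_n&=(n\log^3n)^{-\beta_\kappa};\\
\text{\rm(b)}\quad&\cP(a,B)=\cC(\kappa,a,B),&r_n&=(\log n)^{-\kappa}.
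\end{align*}
Let $\cP$ be the union of the classes $\cP(a,B)$, and let $\cI_n$ be any sequence of closed intervals computed from $X_1,\ldots,X_n$.
\begin{enumerate}
\item[(i)] If the length of $\cI_n$ is $o_P(r_n)$ at one process of finite order in $\cP$ that satisfies \eqref{eq:R}, then $\limsup_n\inf_{\cP(a,B)}P(P_{S,n}\in\cI_n)\le1/2$ for some $a<1$ and $B$.
\item[(ii)] If the length of $\cI_n$ is $o_P(r_n)$ at every process of finite order in $\cP$, then there is a fixed process in $\cP$ with $\liminf_nP(P_{S,n}\in\cI_n)\le1/2$.
\end{enumerate}
\end{Theorem}

\begin{Cor}[Attainable exponents]\label{cor}
Let $0<\delta<1/2$ and let $S$ contain exactly one of $0$ and $1$. Call $\beta>0$ attainable on a class if some sequence of intervals is asymptotically valid at level $1-\delta$ on the class and has length $O_P(n^{-\beta})$ at each of its members of finite order.
\begin{enumerate}
\item[(i)] On $\cM$, the exponent $\beta$ is attainable if and only if $\beta\le1/3$.
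\item[(ii)] On $\cM_\kappa$, every $\beta<\beta_\kappa$ is attainable and no $\beta>\beta_\kappa$ is.
\item[(iii)] On $\cC_\kappa$, no $\beta>0$ is attainable, however large $\kappa$ is.
\end{enumerate}
\end{Cor}

\section{Specific Models}\label{sec:models}

\subsection{INARCH and INGARCH Models}
Let $Q(\cdot|x)$ be the Poisson law with mean $\lambda(x)$. Suppose that $\lambda$ is nondecreasing, that $\lambda(0)>0$, and that $|\lambda(x)-\lambda(y)|\le\sum_j\alpha_j|x_j-y_j|$ with $\sum_j\alpha_j<1$ and $\alpha_j=O(j^{-\kappa})$. This covers the stationary linear INARCH($p$) and INGARCH($p,q$) models with nonnegative coefficients, and it allows arbitrary monotone interactions between lags.

Assumption~\ref{as2} is clear. Take $a_j=c\alpha_j$ with $c>1$ close to $1$. The left side of Assumption~\ref{as1}(i) equals $|\lambda(x)-\lambda(y)|$. Condition (ii) holds because the Poisson log-probability has derivative $s/\lambda-1$ in $\lambda$. Condition (iii) follows from Chernoff's bound with an exponent $\theta>0$ so small that $e^\theta-1\le c\theta$. Since $\lambda(x)\ge\lambda(0)$, condition \eqref{eq:R} holds too. Thus Theorem~\ref{th:upper}(ii) and Theorem~\ref{th:lower}(i) apply to INARCH($p$) models. Theorem~\ref{th:upper}(iii) applies to INGARCH($p,q$) models, whose autocovariances are those of an ARMA process.

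\subsection{INAR Models}
Let $Q(\cdot|x)$ be the convolution of the laws $\mathrm{Bin}(x_j,\alpha_j)$, $j\le p$, with a Poisson or negative binomial innovation law, where $\sum_j\alpha_j<1$. Monotonicity and conditions (i) and (iii) follow as above. The innovation probabilities satisfy $g(s-1)\le Cs\,g(s)$, and hence $Q(s-1|x)\le Cs\,Q(s|x)$. Increasing $x_j$ by one multiplies $Q(s|x)$ by $1-\alpha_j+\alpha_jQ(s-1|x)/Q(s|x)$. These facts give (ii). They also give \eqref{eq:R}, since convolution does not increase the largest atom.

\subsection{Binary and Ordinal Series}
If $\cX$ is finite and $\inf_{s,x}Q(s|x)>0$, then Assumption~\ref{as1}(i) implies (ii) and (iii) for large $B$, and \eqref{eq:R} holds. Only contraction, the decay of the $a_j$ and monotonicity have to be checked.

\section{Practical Issues}\label{sec:prac}

A parametric forecast $\widetilde P_{S,n}$ can serve as the centre of the interval. By the triangle inequality, the interval $\widetilde P_{S,n}\pm(R_n+|\widetilde P_{S,n}-\widehat P_{S,n}|)$ has the coverage stated in Theorem~\ref{th:upper}(i). It covers the true predictive probability even if the model is wrong, whereas the parametric intervals of Faymonville et al.\ (2025) then cover the predictive probability of the best-fitting model. If the process has finite order and $\widetilde P_{S,n}$ is $\sqrt n$-consistent, the length is $O_P(n^{-\beta})$.

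The results are asymptotic and concern prediction one step ahead. The thresholds in Algorithm~\ref{alg} are chosen to dominate all unknown constants. The intervals are therefore conservative, and we do not claim that they are useful at the sample sizes of typical applications. For known $\kappa$ we determine the exponent of the optimal length, but not its sub-polynomial factor.

\section{Conclusions}\label{sec:concl}

Under Assumption~\ref{as1} alone, data from a short-memory model cannot exclude omitted effects of logarithmic size. Stochastic monotonicity, which the standard count models share, makes such effects detectable from autocovariances and short stretches of the past. Valid intervals for the predictive probability given the whole sample then exist without knowledge of the order. At chains of finite order their optimal polynomial rate is $n^{-1/3}$, compared with $n^{-1/2}$ when the order is known.

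\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alquier, P. and Doukhan, P. (2026). Empirical concentration for chains with infinite memory. arXiv:2610.32265.

Beutner, E., Heinemann, A. and Smeekes, S. (2021). A justification of conditional confidence intervals. \emph{Electron. J. Stat.} 15, 2517--2565.

Blum, A., Burch, C. and Langford, J. (1998). On learning monotone Boolean functions. \emph{Proc. 39th FOCS}, 408--415.

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 75--94.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann. Statist.} 41, 722--750.

Dedecker, J. and Fan, X. (2015). Deviation inequalities for separately Lipschitz functionals of iterated random functions. \emph{Stochastic Process. Appl.} 125, 60--90.

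Doukhan, P. and Wintenberger, O. (2008). Weakly dependent chains with infinite memory. \emph{Stochastic Process. Appl.} 118, 1997--2013.

Du, J.-G. and Li, Y. (1991). The integer-valued autoregressive (INAR($p$)) model. \emph{J. Time Ser. Anal.} 12, 129--142.

Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.

Faymonville, M., Jentsch, C. and Paparoditis, E. (2025). Predictive inference for discrete-valued time series. arXiv:2507.16035.

Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. \emph{J. Time Ser. Anal.} 27, 923--942.

Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1893--1901.

Han, Y., Jana, S. and Wu, Y. (2021). Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947.

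Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.

Morvai, G. and Weiss, B. (2005). Order estimation of Markov chains. \emph{IEEE Trans. Inform. Theory} 51, 1496--1497.

Morvai, G., Yakowitz, S. and Algoet, P. (1997). Weakly convergent nonparametric forecasting of stationary time series. \emph{IEEE Trans. Inform. Theory} 43, 483--498.

Nakul, M., Muthukumar, V. and Pananjady, A. (2026). Next-token functional estimation. arXiv:2609.19529.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74, 119--128.

Rubinfeld, R. and Servedio, R. A. (2009). Testing monotone high-dimensional distributions. \emph{Random Structures Algorithms} 34, 24--44.

Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica} 16, 243--258.

Talata, Zs. (2013). Divergence rates of Markov order estimators and their application to statistical estimation of stationary ergodic processes. \emph{Bernoulli} 19, 846--885.

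Wei\ss, C. H. (2018). \emph{An Introduction to Discrete-Valued Time Series}. Wiley.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

\endgroup

\appendix
\section{Auxiliary Results and Proofs}

Assumption~\ref{as1} holds throughout, and $n$ is sufficiently large. In all auxiliary results and in the proof of Theorem~\ref{th:upper}(i), the constants $c,C>0$, the terms $o(1)$ and the required size of $n$ depend only on $\kappa,a,B$ and $\beta$. A quantity is \emph{negligible} if it is $O(e^{-c\ell^2})$.

\subsection{Coupling and Concentration}
Define $b_0=1$ and $b_j=\sum_{i=1}^ja_ib_{j-i}$. Then $(b_j)$ is the sum of the convolution powers of $(a_j)$. The $r$th power is at most $ra^{r-1}B(j/r)^{-\kappa}$ at $j$, because one of the $r$ summands of $j$ is at least $j/r$. Hence $\sum_jb_j\le1/(1-a)$ and $b_j\le Cj^{-\kappa}$.

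Let $\xi_t=B\log(B/(1-U_t))$. Assumption~\ref{as1}(iii) gives $X_t\le\sum_ja_jX_{t-j}+\xi_t$. Iteration and Jensen's inequality yield
\begin{equation}\label{eq:dom}
X_t\le\sum_{i\ge0}b_i\xi_{t-i},\qquad\E e^{cX_t}\le C .
\end{equation}
Let $X^{(j)}$ be the process obtained by replacing $U_j$ with an independent copy $U_j'$. By induction from Assumption~\ref{as1}(i),
\begin{equation}\label{eq:coup}
\E\big(|X_t-X_t^{(j)}|\ \big|\ \cF_j,U_j'\big)\le b_{t-j}|X_j-X_j^{(j)}|,\qquad t\ge j .
\end{equation}
The first two parts of the next lemma use a standard martingale argument; compare Dedecker and Fan (2015).

\begin{Lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $\Phi$ depends on finitely many coordinates and $|\Phi(x)-\Phi(y)|\le\sum_tc_t|x_t-y_t|$, then $P\big(|\Phi(X)-\E\Phi(X)|>\ell^5(\sum_tc_t^2)^{1/2}\big)\le e^{-\ell^2}$.
\item[(ii)] If $\phi$ is $1$-Lipschitz, then $|\Cov(\phi(X_0),\phi(X_j))|\le C\sum_ib_ib_{i+j}$ for $j\ge0$.
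\item[(iii)] Under Assumption~\ref{as2}, the paths $X$ and $X^{(-j)}$ are ordered, and $\E|X_0-X_0^{(-j)}|\le2\gamma(j)$ for $j\ge0$. In particular $\gamma(j)\ge0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) We have $\Phi-\E\Phi=\sum_jD_j$ with the martingale differences $D_j=\E(\Phi(X)-\Phi(X^{(j)})|\cF_j)$. By \eqref{eq:dom} and \eqref{eq:coup}, $\|D_j\|_r\le Cr\sum_{t\ge j}c_tb_{t-j}$ for $r\ge2$. The inequality $\|\sum_jD_j\|_r\le(r-1)(\sum_j\|D_j\|_r^2)^{1/2}$ (Burkholder, 1988) and Young's convolution inequality give $\|\Phi-\E\Phi\|_r\le Cr^2(\sum_tc_t^2)^{1/2}$. Apply Markov's inequality with $r=\ell^2$.

(ii) Decompose both variables in the same way and use orthogonality.

(iii) Start \eqref{eq:rec} from the past $0$ at time $-T$. As $T\to\infty$ the solutions increase to the stationary one, so each $X_t$ is a nondecreasing function of $(U_i)$. The two paths are therefore ordered, and they coincide if they agree at time $-j$. Since they are integer-valued,
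\[
|X_0-X_0^{(-j)}|\le(X_0-X_0^{(-j)})(X_{-j}-X_{-j}^{(-j)}).
\]
With $\mathcal U=\sigma(U_i,i\ne-j)$, the right side has expectation $2\gamma(j)-2\Cov(\E(X_0|\mathcal U),\E(X_{-j}|\mathcal U))$. The last covariance is nonnegative, because nondecreasing functions of independent variables are nonnegatively correlated (Esary et al., 1967).
\end{proof}

For $w\in\cA^p$ put $h_{p,s}(w)=P(X_0\ge s\mid W_{0,p}=w,\ \cE_0)$.

\begin{Lemma}\label{lem:dev}
There is an event $\Omega_n$, whose complement has negligible probability, on which the following hold.
\begin{enumerate}
\item[(i)] $|\widehat\Gamma_K-\Gamma_K|\le M\sqrt{K/n}$ for all $K\in\cK$.
\item[(ii)] $|\sum_t(g_t-\E g_t)|\le\ell^6M\sqrt n$ whenever $g_t$ is one of
\begin{gather*}
\one\{W_{t,p}=w,\cE_t\},\qquad(\one\{X_t\ge s\}-h_{p,s}(w))\one\{W_{t,p}=w,\cE_t\},\\
(\one\{X_t\ge s\}-h_{k,s}(z))\one\{W_{t,k}=z,W_{t-j,p_0}=v,\cE_t\},
\end{gather*}
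with $p\le p_1$, $w\in\cA^p$, and $s,j,z,v$ as in the definition of $D$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Let $T^0_{t,K}=\sum_{i=1}^K(X_{t+i}-\E X_0)$, so that $\E\,T^0_{t,K}T^0_{t+2K,K}=K\Gamma_K$. By Lemma~\ref{lem:basic}(i), apart from a negligible event, all $|T^0_{t,K}|\le\ell^5\sqrt K$ and $|\overline X-\E X_0|\le\ell^5/\sqrt n$. Replacing $T$ by $T^0$ then changes $\widehat\Gamma_K$ by at most $3\ell^{10}\sqrt{K/n}$, and truncating each $T^0$ at $\pm\ell^5\sqrt K$ changes nothing. The truncated statistic has mean $\Gamma_K$ up to a negligible term, and its Lipschitz coefficients are at most $4\ell^5\sqrt K/n$. Apply Lemma~\ref{lem:basic}(i) to it.

(ii) Each sum has Lipschitz coefficients at most $3M+1$, and there are at most $\exp(\ell^{1+o(1)})$ sums. Use Lemma~\ref{lem:basic}(i) and a union bound.
\end{proof}

On $\Omega_n$ we have, whenever $N_p(w)>0$,
\begin{equation}\label{eq:est}
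|\widehat Q_p([s,\infty)|w)-h_{p,s}(w)|\le\ell^6M\sqrt n/N_p(w).
\end{equation}
Consequently $D(s,j,z,v)$ is within $2\ell^6M\sqrt n$ of $n-3M$ times the expectation in \eqref{eq:P2} below. So, on $\Omega_n$, the condition of Step 2 can hold only if
\begin{equation}\label{eq:P1}
\Gamma_K\le e^{-K/k}+2M\sqrt{K/n}\qquad\text{for all }K\in\cK,
\end{equation}
and that of Step 3 only if, in addition, for all $s,j,z,v$,
\begin{equation}\label{eq:P2}
\big|\E\big[q_s(\bX_0)-h_{k,s}(z);\ W_{0,k}=z,\ W_{-j,p_0}=v,\ \cE_0\big]\big|\le2M^2/\sqrt n .
\end{equation}
These are non-random properties of the process. We show that they bound the bias.

\subsection{Remote Lags}
Put $\kappa_0=\min(\kappa,3/2)$, $\eta=(\kappa_0-1)/2$ and
\[
\cE'=\{X_{-1},\ldots,X_{-2M}\in\cA\}\supset\cE_0,\qquad\cH=\{\xi_{-j}\le j^\eta\text{ for all }j>M\}.
\]
By \eqref{eq:dom}, $P(\cE_0)\ge1-CMe^{-ck^2}\to1$. The probability $P(\cH^c)$ is negligible, and $X_{-j}\le Cj^\eta$ for $j>M$ on $\cH$. Assumption~\ref{as1}(ii) gives
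\begin{equation}\label{eq:low}
Q(s|x)\ge e^{-k^5}\qquad\text{if }s\in\cA\text{ and }d(x,0)\le k^2+1 .
\end{equation}
Call a past $y$ \emph{moderate} if $y_i\le k^7$ for $i\le M/4$ and $\sum_{i>M/4}i^{-\kappa}y_i\le\ell^{-2}$. Any past below a moderate one is moderate. Since $\sum_{i>M/4}i^{\eta-\kappa}\le CM^{-\eta}$, on $\cE'\cap\cH$ each past $\bX_{-j}$ with $0\le j\le M$ is moderate and satisfies $d(\bX_{-j},0)\le k^2+1$.

Let $Q^p(w|y)=\prod_{t=1}^pQ(w_t|w_{t+1},\ldots,w_p,y)$ be the probability that the past $y$ is followed by the word $w$. If $p\le2p_1$, $w\in\cA^p$ and $y$ is moderate, then Assumption~\ref{as1}(ii) gives
\begin{equation}\label{eq:ratio}
\Big|\log\frac{Q^p(w|y)}{Q^p(w|0)}\Big|\le B(1+k^2)\sum_{u=0}^{p-1}\sum_{i\ge1}a_{u+i}y_i\le k^{10}p^{2-\kappa_0}=:J_p .
\end{equation}
Note that $J_p\le\ell^{2-\kappa_0+o(1)}$ and $2-\kappa_0<1$.

\begin{Prop}[Autocovariances bound the effect of remote lags]\label{prop:far}
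Let Assumption~\ref{as2} hold and let $p_0\le p\le2p_1$. There are nondecreasing functions $f_{p,s}:\cA^p\to[0,1]$ such that $\epsilon_p:=\sup_{s\ge1}\E[\,|q_s(\bX_0)-f_{p,s}(W_{0,p})|;\ \cE']$ satisfies
\[
\epsilon_p\le e^{3J_p}\Big(n^{-1/2}+\sum_{K\in\cK,\ K\ge p/4}\min\big\{\Gamma_K,(K^{-\kappa}\Gamma_K)^{1/2}\big\}\Big).
\]
\end{Prop}

\begin{proof}
Put $Y=\bX_{-p}$ and $\cG=\{U_{-j}\le1-e^{-k^6}\text{ for }p<j\le M\}$. Let $\E^\circ$ denote expectation given $\cG$. The $U_t$ remain independent under this conditioning, and $P(\cG)\to1$. Define $f_{p,s}(w)=\E^\circ q_s(w,Y)$, which is nondecreasing. On $\cG\cap\cH$, \eqref{eq:dom} gives $X_{-j}\le Ck^6$ for $p<j\le M/2$ and $X_{-j}\le Ck^6+Cj^\eta$ for all $j>p$. Thus $Y$ is moderate on $\cG\cap\cH$.

\emph{Step 1: separating the window from the remote past.} Given $\cF_{-M-1}$ and $X_{-M},\ldots,X_{-1}$, each $U_{-j}$ with $1\le j\le M$ is uniform on an interval of length $Q(X_{-j}|\bX_{-j})$. By \eqref{eq:low}, on $\cE'\cap\cH$ the conditional probability of $\cG$ is at least $1-Me^{k^5-k^6}\ge1/2$. We may therefore restrict the expectation defining $\epsilon_p$ to $\cG\cap\cH$, at the cost of a factor $2$ and the term $P(\cH^c)$. Conditioning on $\cF_{-p-1}$ and using \eqref{eq:ratio}, we get
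\begin{equation}\label{eq:sep}
\E[\,|q_s(\bX_0)-f_{p,s}(W_{0,p})|;\cE']\le2e^{J_p}\big\langle|q_s(w,Y)-f_{p,s}(w)|\big\rangle+P(\cH^c),
\end{equation}
where $\langle\cdot\rangle=\sum_{w\in\cA^p}Q^p(w|0)\,\E^\circ(\cdot)$ is integration with respect to a measure of mass at most one.

Write $q_s(w,Y)-f_{p,s}(w)=\sum_{j>p}\Delta_j$ with the martingale differences
\[
\Delta_j=\E^\circ\big(q_s(w,Y)-q_s(w,Y^{(-j)})\ \big|\ \cF_{-j}\big).
\]
Here $U'_{-j}$ is subject to the same restriction as $U_{-j}$. The restricted law of any collection of these uniform variables has density at most $2$ with respect to the unrestricted law.

\emph{Step 2: first moments.} The paths $X$ and $X^{(-j)}$ are ordered. Mark the lower one by $-$ and the upper one by $+$. Then $X_0^+\ge G(U_0|W_{0,p}^-,Y^+)\ge G(U_0|W_{0,p}^-,Y^-)=X_0^-$, and so
\[
\E\big(X_0^+-X_0^-\ \big|\ \cF_{-p-1},U'_{-j}\big)\ge\sum_{w\in\cA^p}Q^p(w|Y^-)\,\big(q_s(w,Y^+)-q_s(w,Y^-)\big).
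\]
On $\cG\cap\cH$ the past $Y^-\le Y$ is moderate. By \eqref{eq:ratio} and Lemma~\ref{lem:basic}(iii),
\begin{equation}\label{eq:L1}
\langle|\Delta_j|\rangle\le4e^{J_p}\gamma(j)+2P(\cH^c).
\end{equation}

\emph{Step 3: second moments.} By Assumption~\ref{as1}(i), \eqref{eq:coup} and $\sum_{p<i\le j}a_ib_{j-i}\le b_j$, we have $|\Delta_j|\le2b_jV_j$ with $V_j=\E^\circ(|X_{-j}-X_{-j}^{(-j)}|\,|\,\cF_{-j})$. Moreover $\E^\circ e^{cV_j}\le C$. Splitting according to whether $V_j\le\ell^2$ gives
\begin{equation}\label{eq:L2}
\langle\Delta_j^2\rangle\le\min\big\{Cb_j^2,\ 2\ell^2b_j\langle|\Delta_j|\rangle+Ce^{-c\ell^2}\big\}.
\end{equation}

\emph{Step 4: summation.} Each lag $j\in(p,2n/9]$ lies in exactly one interval $(4K/3,8K/3]$ with $K\in\cK$ and $K\ge p/4$. The sum of $\gamma(j)$ over this interval is at most $3\Gamma_K$. Let $\Sigma_K$ be the sum of the corresponding $\Delta_j$. Up to negligible terms, \eqref{eq:L1} gives $\langle|\Sigma_K|\rangle\le Ce^{J_p}\Gamma_K$, while orthogonality and \eqref{eq:L2} give $\langle|\Sigma_K|\rangle^2\le\langle\Sigma_K^2\rangle\le C\ell^2e^{J_p}K^{-\kappa}\Gamma_K$. The lags beyond $2n/9$ contribute at most $C(\sum_{j>2n/9}b_j^2)^{1/2}\le n^{-1/2}$. Insert these bounds in \eqref{eq:sep} and use $C\ell\le e^{J_p}$.
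\end{proof}

Suppose that \eqref{eq:P1} holds. Distinguishing $K\le n^{1/(2\kappa+1)}$ from $K>n^{1/(2\kappa+1)}$ shows that
\[
\min\big\{\sqrt{K/n},\ (K^{-\kappa}\sqrt{K/n})^{1/2}\big\}\le n^{-\beta_\kappa}.
\]
The function $u\mapsto\min\{u,(K^{-\kappa}u)^{1/2}\}$ is subadditive, so each term of the sum in Proposition~\ref{prop:far} is at most $e^{-K/k}+2Mn^{-\beta_\kappa}$. As $\cK$ has $O(\ell)$ elements, we obtain
\begin{gather}
\epsilon_{p_0}\le\exp(-\ell^{1-o(1)}),\qquad\epsilon_p\le n^{-\beta_\kappa+o(1)}\quad(p_1\le p\le2p_1),\label{eq:far1}\\
\epsilon_p\le e^{3J_p}\Big(\sum_{K\in\cK,\ p/4\le K\le p_1}\Gamma_K+n^{-\beta_\kappa+o(1)}\Big)\quad(p_0\le p\le p_1).\label{eq:far2}
\end{gather}

\subsection{Intermediate Lags}
A window of length $p_1$ has far more than $n$ patterns, so $f_{p_1,s}$ cannot be estimated by counting. We cut the window into blocks and use \eqref{eq:P2} to show that replacing one block by its largest or smallest value has little effect. Condition \eqref{eq:P2} concerns conditioning on a block, which differs from replacing it. This difference is controlled by the very bias that we want to bound, and the proof shows that it can be absorbed.

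We need the Loomis--Whitney inequality for a product $\pi$ of $I\ge2$ probability measures (Finner, 1992). If $F_i$ is the set of points that can be moved into a set $F$ by changing the $i$th coordinate, then $\pi(F)^{I-1}\le\prod_i\pi(F_i)$. In particular,
\begin{equation}\label{eq:LW}
\sum_{i=1}^I\pi(F_i)\ge\pi(F)^{1-1/I}.
\end{equation}

\begin{Prop}[Bias of the approximation of order $k$]\label{prop:mid}
If Assumption~\ref{as2}, \eqref{eq:P1} and \eqref{eq:P2} hold, then
\[
\max_{1\le s\le s_0}\E[\,|q_s(\bX_0)-h_{k,s}(W_{0,k})|;\ \cE']\le n^{-\beta_\kappa+o(1)} .
\]
\end{Prop}

\begin{proof}
For a measure $\mu$ on a finite set, write $\mu[g]=\sum_w\mu(w)g(w)$. Marginals are denoted by the same letter as the measure.

\emph{Step 1: comparison with a product measure.} Fix $\theta\in(1/\kappa_0,1)$ and $\theta'\in(\max\{\theta,2-\theta\kappa_0\},1)$. Put
\[
m=\lceil\ell^\theta\rceil,\quad I=\lceil p_1/m\rceil,\quad p=k+Im,\quad J=2(I+1)J_m+1,\quad A=\exp(\ell^{\theta'}).
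\]
Then $p_1\le p\le2p_1$ and $IJ=\ell^{2-\theta\kappa_0+o(1)}$. Hence $e^{IJ}$, $e^{k^5m}$ and $p$ are all $A^{o(1)}$, while $A=n^{o(1)}$.

Split $w\in\cA^p$ into block $0$, namely $z=(w_1,\ldots,w_k)$, and consecutive blocks $1,\ldots,I$ of length $m$. Let $\pi$ be the probability measure under which the blocks are independent, with laws proportional to $Q^k(\cdot|0)$ on $\cA^k$ and to $Q^m(\cdot|0)$ on $\cA^m$. Let $\mu(w)=P(W_{0,p}=w,\ \cE_0\cap\cH)$. Its total mass lies in $[1/2,1]$. Applying \eqref{eq:ratio} to each block shows that $\mu/\pi$ is within a factor $e^{(I+1)J_m}$ of a constant. Therefore
\begin{equation}\label{eq:prod}
e^{-J}\le\mu/\pi\le e^J .
\end{equation}
The same holds if $\cE_0$ is replaced by $\cE'$ in the definition of $\mu$.

Put $r_s(w)=f_{p,s}(w)-h_{k,s}(z)$, which is nondecreasing in the blocks $1,\ldots,I$. Let
\[
\sigma=\max_{1\le s\le s_0}\pi[|r_s|],\qquad\tau=\epsilon_p+P(\cH^c)+2M^2n^{-1/2}(k^2+1)^{k+p_0}.
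\]
By \eqref{eq:far1}, $\tau\le n^{-\beta_\kappa+o(1)}$. Since
\begin{equation}\label{eq:goal}
\E[\,|q_s(\bX_0)-h_{k,s}(W_{0,k})|;\ \cE']\le\tau+e^J\sigma,
\end{equation}
it suffices to prove that $\sigma\le A\tau$.

\emph{Step 2: consequences of \eqref{eq:P2}.} Let $L$ be the union of $\{1,\ldots,k\}$ and an interval of at most $p_0$ lags in $\{1,\ldots,p\}$. Replacing $f_{p,s}$ by $q_s$, dropping $\cH$ and summing \eqref{eq:P2} over $z$ and $v$, we get
\begin{equation}\label{eq:orth}
\sum_u\big|\mu[r_s\one\{w_L=u\}]\big|\le\tau .
\end{equation}
Next use \eqref{eq:P2} with $j=0$. Since $f_{p_0,s}-h_{k,s}$ is a function of $W_{0,p_0}$, it gives $\E[\,|f_{p_0,s}-h_{k,s}|;\cE_0]\le\epsilon_{p_0}+\tau$. Hence $\mu[|r_s|]\le2\epsilon_{p_0}+2\tau$. By \eqref{eq:far1} and \eqref{eq:prod} we obtain the preliminary bound
\begin{equation}\label{eq:prelim}
\sigma\le A^{-3}.
\end{equation}

\emph{Step 3: comparison with a Markov measure.} Let $h(s|z)=h_{k,s}(z)-h_{k,s+1}(z)$. For $w\in\cA^p$ define
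\[
\nu(w)=P\big(X_{-j}=w_j\text{ for }p-k<j\le p,\ X_{-j}\in\cA\text{ for }p<j\le3M,\ \cH\big)\prod_{t=1}^{p-k}h(w_t|w_{t+1},\ldots,w_{t+k}).
\]
We pass from $\mu$ to $\nu$ by replacing $Q$ with $h$ at the times $-1,-2,\ldots,-(p-k)$, in this order. The replacement at time $-t$ changes the measure, in $\ell^1$, by at most
\[
\E\Big[\sum_{s\in\cA}|Q(s|\bX_{-t})-h(s|W_{-t,k})|;\ X_{-j}\in\cA\text{ for }t<j\le3M\Big].
\]
As $t\le M$, stationarity and \eqref{eq:goal} yield
\begin{equation}\label{eq:munu}
\|\mu-\nu\|_1\le2p(k^2+1)(\tau+e^J\sigma).
\end{equation}

\emph{Step 4: conditioning on a block.} Fix $1\le i\le I$ and write $w=(u,v,o)$. Here $v$ is block $i$, the part $u$ consists of block $0$ and the lags outside block $i$ within distance $k$ of it, and $o$ is the rest. Let $v^+$ and $v^-$ be the largest and the smallest element of $\cA^m$. For a function $g$ put $g^{i,\pm}(w)=g(u,v^\pm,o)$. Define
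\[
\mu_i^\pm(u,o)=\mu(u)\,\frac{\mu(u,v^\pm,o)}{\mu(u,v^\pm)} .
\]
The pair $(u,v)$ involves at most four blocks. So \eqref{eq:low} and \eqref{eq:prod} give $\mu(u,v^\pm)\ge\varrho:=e^{-J-4k^5m}$, and $1/\varrho=A^{o(1)}$. We claim that
\begin{equation}\label{eq:three}
e^{-3J}\le\frac{\mu_i^\pm(u,o)}{\pi(u,o)}\le e^{3J},\qquad
\big|\mu_i^\pm[r_s^{i,\pm}]\big|\le\frac\tau\varrho,\qquad
\sum_{u,o}|\mu_i^\pm(u,o)-\mu(u,o)|\le\zeta,
\end{equation}
where $\zeta=4\|\mu-\nu\|_1/\varrho$. The first bound follows from \eqref{eq:prod}. The second follows from \eqref{eq:orth}, because $m+2k\le p_0$. For the third, note that no factor of $\nu$ involves both $v$ and $o$. Hence $\nu(u)\nu(u,v^\pm,o)=\nu(u,o)\nu(u,v^\pm)$. Replacing $\nu$ by $\mu$ changes each side by at most $2\|\mu-\nu\|_1$ in $\ell^1$, and it remains to divide by $\mu(u,v^\pm)$.

\emph{Step 5: the oscillations are small.} Fix $s$ and write $r=r_s=\bar r+e_+-e_-$, where $e_\pm=(\pm r-1/A)_+$ and $\bar r$ is $r$ truncated at $\pm1/A$. By monotonicity, $e_-^{i,+}\le e_-$, $e_+^{i,-}\le e_+$ and $\bar r^{i,+}\ge\bar r^{i,-}$. We apply the third bound in \eqref{eq:three} to $\bar r$ and the first to $e_\pm$. Together with \eqref{eq:prod} this gives
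\begin{equation}\label{eq:key}
\begin{split}
\frac{2\tau}\varrho&\ge\mu_i^+[r^{i,+}]-\mu_i^-[r^{i,-}]\\
&\ge e^{-J}\pi[\bar r^{i,+}-\bar r^{i,-}]-\frac{2\zeta}A+e^{-3J}\pi[e_+^{i,+}+e_-^{i,-}]-e^{3J}\pi[e_++e_-].
\end{split}
\end{equation}
For every $z$ and every level $y\ge1/A$, Markov's inequality, \eqref{eq:prelim} and $\pi(z)\ge e^{-k^6}$ give $\pi(|r|>y\mid z)\le1/A$. Apply \eqref{eq:LW}, conditionally on $z$, to $F=\{r>y\}$, for which $F_i=\{r^{i,+}>y\}$. Do the same for $F=\{r<-y\}$. Integration over $y$ and $z$ yields
\[
\sum_{i=1}^I\pi[e_+^{i,+}+e_-^{i,-}]\ge A^{1/I}\,\pi[e_++e_-].
\]
Since $IJ=o(\log A)$, we have $A^{1/I}e^{-3J}-Ie^{3J}\ge1$. Summing \eqref{eq:key} over $i$ therefore gives
\[
\sum_{i=1}^I\pi[\bar r^{i,+}-\bar r^{i,-}]+\pi[e_++e_-]\le2Ie^J\Big(\frac\tau\varrho+\frac\zeta A\Big)=:R .
\]

\emph{Step 6: conclusion.} Let $g(z)$ be the conditional mean of $\bar r$ given $z$ under $\pi$. Resampling the blocks $1,\ldots,I$ one at a time shows that $\pi[|\bar r-g|]\le\sum_i\pi[\bar r^{i,+}-\bar r^{i,-}]$. Hence $\pi[|r-g|]\le R$. By \eqref{eq:orth} with $L=\{1,\ldots,k\}$,
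\[
\mu[|g|]\le\tau+\mu[|r-g|]\le\tau+e^JR .
\]
Thus $\sigma\le R+e^J(\tau+e^JR)$. With \eqref{eq:munu} this becomes $\sigma\le A^{o(1)}\tau+A^{-1+o(1)}\sigma$, which implies $\sigma\le A\tau$.
\end{proof}

\subsection{Proofs of the Main Results}\mbox{}

\medskip
\noindent{\bf Proof of Theorem~\ref{th:upper}:}
(i) The bound on $R_n$ is due to Step 1. We work on $\Omega_n\cap\cE_{n+1}$, whose probability tends to one uniformly. Let $P_s=P(X_{n+1}\ge s\mid X_1,\ldots,X_n)$ and
\[
Z_p=\one_{\cE_{n+1}}\sum_{s=1}^{s_0}|P_s-h_{p,s}(W_{n+1,p})|.
\]
Couple the true and the estimated predictive law through their quantile functions. With \eqref{eq:est} this gives
\begin{equation}\label{eq:tv}
\sup_S|\widehat Q_p(S|W_{n+1,p})-P_{S,n}|\le Z_p+\frac{s_0\ell^6M\sqrt n}{N_p(W_{n+1,p})}+P_{s_0}.
\end{equation}
The last term has negligible mean by \eqref{eq:dom}. Both $\cE_{n+1}$ and $W_{n+1,p}$ are determined by the sample. Jensen's inequality and stationarity therefore give
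\begin{equation}\label{eq:bias}
\E Z_p\le\sum_{s\le s_0}\E[\,|q_s(\bX_0)-h_{p,s}(W_{0,p})|;\cE_0]\le2\sum_{s\le s_0}\E[\,|q_s(\bX_0)-g_s(W_{0,p})|;\cE_0]
\end{equation}
for arbitrary functions $g_s$. The second inequality holds because $h_{p,s}$ is the conditional mean of $q_s(\bX_0)$ given $W_{0,p}$ and $\cE_0$. We treat the three kinds of pairs in turn.

By \eqref{eq:low}, $P(W_{0,k}=z,\cE_0)\ge e^{-k^6}/2$ for all $z\in\cA^k$. Lemma~\ref{lem:dev}(ii) gives $N_k(z)\ge n^{1-o(1)}$, so the middle term of \eqref{eq:tv} is at most $n^{-1/2+o(1)}$ for $p=k$. Taking $g_s(z)=q_s(z,0)$ in \eqref{eq:bias} gives $\E Z_k\le C\sum_{j>k}a_j=o(1/\log k)$. By Markov's inequality, the pair of Step 1 has error at most its radius with probability tending to one.

On $\Omega_n$, the pair of Step 3 is listed only if \eqref{eq:P1} and \eqref{eq:P2} hold. In that case Proposition~\ref{prop:mid} gives $\E Z_k\le n^{-\beta_\kappa+o(1)}=o(n^{-\beta})$, and the same conclusion follows.

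On $\Omega_n$, the pairs of Step 2 are listed only if \eqref{eq:P1} holds. In that case $\E Z_p\le2s_0\epsilon_p$, and $\epsilon_p$ satisfies \eqref{eq:far2}. We have $p_1s_0e^{3J_{p_1}}=o(e^{\ell/k})$. By Markov's inequality and a union bound, with probability tending to one,
\[
Z_p\le e^{\ell/k}\Big(\sum_{K\in\cK,\ p/4\le K\le p_1}\Gamma_K+n^{-\beta_\kappa+o(1)}\Big)\qquad\text{for all }p_0\le p\le p_1 .
\]
Replacing $\Gamma_K$ by $|\widehat\Gamma_K|$ in this sum costs at most $n^{-1/2+o(1)}$. Moreover $s_0\ell^6M\le e^{\ell/k}=n^{o(1)}$. So the right side of \eqref{eq:tv} is at most $\rho_p$ for all these $p$, with probability tending to one.

Thus all listed pairs have error at most their radius, with probability tending to one uniformly over $\cM(\kappa,a,B)$. This includes the selected pair.

(ii) Let the order be $p_*$. We may take $a_j=0$ for $j>p_*$. Then $b_j$ decays exponentially, and so does $\gamma(j)$ by Lemma~\ref{lem:basic}(ii). Hence $\Gamma_K\le Ce^{-cK}\le e^{-K/k}$ for all $K\in\cK$, and the condition of Step 2 holds on $\Omega_n$. For $k\ge p_*$ the expectations in \eqref{eq:P2} vanish. So $|D|\le2\ell^6M\sqrt n$ on $\Omega_n$, and the pair of Step 3 is listed.

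(iii) As in (ii), the condition of Step 2 holds on $\Omega_n$. Let $p=\lceil c'\ell\rceil$, with $c'>0$ so small that $2^{(\E X_0+2)p}\le n^{1/10}$. With probability tending to one, the entries of $W_{n+1,p}$ sum to at most $(\E X_0+1)p$. There are at most $n^{1/10}$ such words. The probability that $\cE_{n+1}$ occurs and $W_{n+1,p}$ is one of them with $P(W_{0,p}=w,\cE_0)<n^{-1/5}$ is therefore at most $n^{-1/10}$. By Lemma~\ref{lem:dev}(ii), $N_p(W_{n+1,p})\ge n^{4/5}/2$ with probability tending to one. In that case $\rho_p\le n^{-\beta}+n^{o(1)}(e^{-cp}+n^{-3/10})$.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem~\ref{th:lower}:}
Let $h$ be a kernel of finite order in $\cP$ that satisfies \eqref{eq:R}, and let $P_0$ be the law of its process. Suppose that the length of $\cI_n$ is $o_{P_0}(r_n)$. Constants may now depend on $h$. Put $K=\lceil(n\ell^3)^{1/(2\kappa+1)}\rceil$ in case (a) and $K=\lceil C_0\ell\rceil$ in case (b), where $C_0$ is a large constant. Then $r_n$ is of exact order $K^{-\kappa}$. So we can choose $\eps=\eps_n=o(K^{-\kappa})$ such that the length of $\cI_n$ is $o_{P_0}(\eps)$.

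\emph{Step 1: the perturbed kernels.} Let $q_1(x)=1-h(0|x)$ and $\phi=q_1(1-q_1)$. For a function $f$ of the first $K$ lags with values $\pm1$, define $Q_f$ by replacing $q_1$ with $q_1+\eps f\phi$ and keeping all other tail probabilities of $h$. Thus
\[
Q_f(0|x)=h(0|x)\big(1-\eps f(x)q_1(x)\big),\qquad Q_f(1|x)=h(1|x)\big(1+\eps f(x)\psi(x)\big),
\]
where $\psi=q_1h(0|\cdot)/h(1|\cdot)$ is bounded by \eqref{eq:R}. Assumption~\ref{as1}(i) holds for $Q_f$ with $a_j'=(1+\eps)a_j+\eps\one\{j\le K\}$. Condition (iii) is preserved, since mass moves only between $0$ and $1$ and $B\ge2$. Between two pasts, the logarithms of the two factors in parentheses change by at most $C_1\eps\,(B\,d(x,y)+\one\{f(x)\ne f(y)\})$. Here $C_1$ depends only on an upper bound for the first supremum in \eqref{eq:R}. Enlarge $B$ so that $B\ge C_1$. Since $\eps K^\kappa\to0$, the kernel $Q_f$ then satisfies Assumption~\ref{as1} with constants $a+o(1)$ and $B+o(1)$, uniformly in $f$. The suprema in \eqref{eq:R} change by $o(1)$. Finally, $y+uy(1-y)$ is nondecreasing in $y\in[0,1]$ and in $u\in[-1,1]$. So $Q_f$ is monotone if $h$ and $f$ are.

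We choose $f$ at random and prove the following claim.

\smallskip
\emph{Claim.} Let $X$ be the stationary process with kernel $Q_f$, given $f$. The law of the vector $(X_1,\ldots,X_n,f(\bX_{n+1}))$ is within $o(1)$, in total variation, of the law of a sample from $P_0$ together with an independent fair sign.
\smallskip

To prove it, we may start the chain at time $-n$ from a past drawn from $P_0$, independently of $f$. Indeed, $Q_f$ is a contraction of order at most $K\le\sqrt n$. When driven by the same $U_t$, this chain and the stationary one differ somewhere in $\{1,\ldots,n\}$ with probability at most $Cne^{-cn/K}\to0$. Below, $s$ and $t$ range over $\{-n,\ldots,n+1\}$.

\emph{Step 2: the claim in case (b).} Let the values of $f$ on $\cX^K$ be independent fair signs. If a new fair sign were drawn at every time, the path would have law $P_0$ and the last sign would be independent of it. The two constructions can be coupled to agree unless $W_{s,K}=W_{t,K}$ for some $s<t$. Under $P_0$, successive conditioning bounds the probability of this event by $(2n+2)^2(\sup h)^K$. This tends to zero if $C_0$ is large.

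\emph{Step 3: the claim in case (a).} Let $\chi_t=\one\{X_t\ge1\}$, $q=P_0(\chi_0=1)\in(0,1)$ and $m=\lceil C_0\ell\rceil$. Let $\Pi$ be a Poisson process on $\{1,\ldots,K\}^m$ with uniform intensity of total mass $q^{-m}\log2$. Put $f(x)=1$ if $\Pi$ has a point $(j_1,\ldots,j_m)$ with $x_{j_1},\ldots,x_{j_m}\ge1$, and $f(x)=-1$ otherwise. This function is nondecreasing. We have $f(\bX_t)=1$ if and only if $\Pi$ has a point in $\cR_t=\{j\le K:\chi_{t-j}=1\}^m$. This set has intensity $\Lambda_t=(\bar\chi_t/q)^m\log2$, where $\bar\chi_t=K^{-1}\sum_{j\le K}\chi_{t-j}$.

Consider first the auxiliary chain that uses a new independent copy $\Pi_t$ of $\Pi$ at each time $t$, and denote its law by $\bar P$. Given the past, its sign at time $t$ has mean $g_t=1-2e^{-\Lambda_t}$. The function $y\mapsto2^{-y^m}$ is $Cm$-Lipschitz on $[0,\infty)$, so $|g_t|\le Cm|\bar\chi_t-q|$. Lemma~\ref{lem:basic}(ii) gives $\E_0g_t^2\le Cm^2/K$. The transition probabilities of the auxiliary chain are those of $h$ multiplied by $1+O(\eps|g_t|)$. The Kullback--Leibler divergence between the two laws of the path is therefore
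\[
\mathrm{KL}(P_0\,\|\,\bar P)\le C\eps^2\sum_t\E_0g_t^2\le Cn\ell^2K^{-2\kappa-1}\to0 .
\]
Since also $g_{n+1}\to0$ in probability, Pinsker's inequality shows that the assertion of the claim holds for the auxiliary chain.

It remains to couple this chain with the one that uses a single $\Pi$. Define $\Pi$ to be $\Pi_t$ on $\cR_t\setminus\bigcup_{s<t}\cR_s$, and a further independent copy outside $\bigcup_t\cR_t$. Each $\cR_t$ is determined before $\Pi_t$ is inspected. Hence $\Pi$ is a Poisson process with the required intensity, independent of the $U_t$ and of the initial past. The two chains have the same paths and signs unless some $\Pi_s$ has a point in $\cR_s\cap\cR_t$ with $t\ne s$.

We have $P_0(\chi_0=\chi_i=1)<q$ for each $i\ge1$, and this probability tends to $q^2$ by Lemma~\ref{lem:basic}(ii). Its supremum $q'$ is thus smaller than $q$. By Lemma~\ref{lem:basic}(i), with $P_0$-probability tending to one,
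\[
|\bar\chi_s-q|\le\frac{\ell^5}{\sqrt K}\quad\text{and}\quad\frac1K\sum_{j\le K}\chi_{s-j}\chi_{t-j}\le q'+\frac{3\ell^5}{\sqrt K}\qquad\text{for all }s\ne t .
\]
The same is then true under $\bar P$. On this event $\Lambda_s\le1$, and $|\cR_s\cap\cR_t|/|\cR_s|\le(q'/q+o(1))^m\le n^{-4}$ if $C_0$ is large. Given the path and the counts $\Pi_s(\cR_s)$, the points of $\Pi_s$ in $\cR_s$ are uniformly distributed on $\cR_s$. The probability that this event occurs and the coupling fails is therefore at most $(2n+2)^2n^{-4}\to0$. This proves the claim.

\emph{Step 4: proof of (i).} Under $Q_f$ the predictive probability is $h(S|\bX_{n+1})\pm\eps f(\bX_{n+1})\phi(\bX_{n+1})$, where the sign depends only on $S$. Its two possible values are determined by the sample and differ by $2\eps\phi(\bX_{n+1})$. Under $P_0$ the variable $\phi(\bX_{n+1})$ is positive, and its law does not depend on $n$. So $\cI_n$ contains both values with $P_0$-probability tending to zero. By the claim, the coverage averaged over $f$ is at most $1/2+o(1)$. For each $n$ some $f$ has coverage at most this average, and Step 1 gives (i).

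\emph{Step 5: proof of (ii).} Start with the kernel $h_1$ of an independent sequence with Poisson or, for finite $\cX$, uniform marginals. Suppose that $h_i\in\cP$ has finite order and satisfies \eqref{eq:R}. Steps 1--4 give an arbitrarily large $n_i$ and a kernel $h_{i+1}=Q_f$ with the same properties, under which the coverage of $\cI_{n_i}$ is at most $1/2+1/i$. By Step 1, the changes in $a$, in $B$, in the suprema in \eqref{eq:R} and in the kernel itself are arbitrarily small if $n_i$ is large. We make them summable, with sums so small that $a$ stays bounded away from $1$ and one constant $C_1$ serves at all stages. The kernels then converge uniformly to a kernel $h_\infty$ in $\cP$.

For fixed $n$, the probability of non-coverage is lower semicontinuous in the kernel, with respect to the distance $\sup_x\sum_s|q_s(x)-\tilde q_s(x)|$. Indeed, by contraction $\E|X_t-\widetilde X_t|$ is at most this distance divided by $1-a$. So the law of $(X_1,\ldots,X_{n+1})$, and with it the value of $P_{S,n}$ at each sample, depends continuously on the kernel. Since $\cI_n$ is closed, Fatou's lemma gives the semicontinuity. We can therefore require all perturbations after stage $i$ to be so small that the coverage of $\cI_{n_i}$ under $h_\infty$ is at most $1/2+2/i$. This proves (ii).\hfill$\Box$

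\bigskip
\noindent{\bf Proof of Corollary~\ref{cor}:}
The positive statements follow from Theorem~\ref{th:upper}(i) and (ii), since $1/3<\beta_\kappa$ for all $\kappa>1$. The negative statements in (ii) and (iii) follow from Theorem~\ref{th:lower}(ii), since then $n^{-\beta}=o(r_n)$. If $\beta>1/3$, choose $\kappa>1$ with $\beta_\kappa<\beta$. Then $\beta$ is not attainable on $\cM_\kappa$, and hence not on $\cM$.\hfill$\Box$

\end{document}
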